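# Complete axioms for epistemic irrelevance and independence of logically independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes epistemic irrelevance among finitely many logically independent variables, each with finitely many values. A relation is the irrelevance relation of a credal set that gives every outcome positive lower probability if and only if it satisfies direct decomposition, direct weak union and a cycle property. We also characterize irrelevance for regular extensions with positive upper probabilities and for arbitrary coherent conditional lower previsions, and epistemic independence in all three cases. No system of rules with a bounded number of premises is complete. Implication is decidable in polynomial space, and it is PSPACE-complete in the first two cases. If logical independence is dropped, the implications that are valid under positive lower probabilities are not recursively enumerable.

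**Keywords:** conditional independence, credal set, epistemic irrelevance, graphoid axioms, implication problem, lower prevision

## 1. Introduction

The purpose of this paper is to determine exactly which judgements of epistemic irrelevance follow from other such judgements. In Walley's theory [16], one variable is epistemically irrelevant to another when observing the first leaves all lower previsions about the second unchanged. Two variables are epistemically independent when this holds in both directions.

Cozman and Walley [4, Theorem 1] proved that epistemic irrelevance satisfies redundancy, direct decomposition and reverse contraction. Under a positivity assumption it also satisfies reverse decomposition and two forms of weak union. They gave counterexamples to the other versions of the graphoid axioms. They doubted that their list characterizes irrelevance, and left open what should be added.

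Graphoid properties have since been examined in several neighbouring settings. Moral [11] obtained an asymmetric graphoid from a different definition of irrelevance, for sets of desirable gambles. Cozman and Seidenfeld [3] showed that weak union can fail for full conditional measures, and Cozman [2] studied the semi-graphoid properties under regular conditioning. De Bock and de Cooman [6] and De Bock [5] established separation properties of credal networks. These works prove or refute particular properties. We know of no earlier completeness theorem for epistemic irrelevance of lower previsions.

We give such a theorem for logically independent variables with finitely many values, both with and without positivity (Theorem 1). Every relation that satisfies our axioms is *exactly* the irrelevance relation of some model, so no valid property is missing. Every invalid implication has an explicit counterexample with binary variables. We then characterize epistemic independence (Theorem 2), show that rules with boundedly many premises cannot suffice (Theorem 3), and study the complexity of implication (Theorem 4). Theorem 5 shows that, under positivity, no effective axiomatization exists once logical independence is dropped.

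Several ideas are borrowed. Sagiv and Walecka [14] used paths between sets of attributes to decide implication for a subclass of embedded multivalued dependencies, and the unguarded walks below have that form. Long cycles were used to rule out finite axiomatizations in [13, 14] and, for stochastic independence, by Studený [15]. Merging counterexamples by a product follows Geiger and Pearl [7]. One of our models starts from a density ratio class, whose invariance under conditioning and marginalization is well known [17]. The new ingredients are the validity of the cycle properties for lower previsions, the guard that replaces positivity, and the models that prove completeness when the judgements concern different, overlapping sets of variables.

## 2. Credal sets and conditional lower previsions

Let $N$ be a finite set of indices, and let each variable $X_i$, $i\in N$, have a non-empty finite set of values $\Omega_i$. Write $X_C=(X_i)_{i\in C}$, $\Omega_C=\prod_{i\in C}\Omega_i$ and $\Omega=\Omega_N$. Except in Theorem 5, the variables are *logically independent*: every point of $\Omega$ is possible.

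A *context on* $C$ is a value $c\in\Omega_C$. We write $[c]$ for the event $\{X_C=c\}$ and $I_c$ for its indicator. A context *extends* each of its restrictions. For a probability measure, or any non-negative weight function $w$, we write $w(f)=\sum_\omega w(\omega)f(\omega)$.

A *full conditional probability* $P$ assigns a probability measure $P(\cdot|H)$ to every non-empty event $H$, in such a way that $P(\cdot|H)=\lim_t P_t(\cdot|H)$ for a single sequence of strictly positive measures $P_t$.[^1] Each strictly positive measure defines one. If $D'\subseteq D$ and $d'$ is a context on $D'$, then

$$P(f|d')=\sum_d P(d|d')\,P(f|d),\tag{1}$$

where $d$ ranges over the extensions of $d'$ to $D$.

A *model* is a non-empty set $\mathcal P$ of full conditional probabilities. Its upper previsions are $\overline E[f|c]=\sup_{P\in\mathcal P}P(f|c)$, and its lower previsions are $\underline E[f|c]=-\overline E[-f|c]$. The *conditional credal set* $\mathcal M(B|c)$ is the closed convex hull of the distributions of $X_B$ under $P(\cdot|c)$, for $P\in\mathcal P$. We consider three nested classes.

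- Every model is called *coherent*. On finite spaces, coherent conditional lower previsions are precisely the lower envelopes of such sets; see [18] and [16, Appendix K].
- A model is *regular* if it consists of strictly positive measures.
- A model is *positive* if it is regular and there is $\delta>0$ with $P(\omega)\ge\delta$ for all $P\in\mathcal P$ and $\omega\in\Omega$.

Positive models are those in which every outcome has positive lower probability, so that the positivity assumption of [4] holds for all variables.

Regular models describe *regular extension* when every outcome has positive upper probability. To see this, let a convex set of measures contain a strictly positive $P^*$. For any member $P$ with $P(c)>0$, the measure $P(\cdot|c)$ is a limit of conditionals of the strictly positive members $(1-\varepsilon)P+\varepsilon P^*$. Restricting the set to its strictly positive members therefore leaves every $\mathcal M(B|c)$ unchanged.

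[^1]: On finite spaces this agrees with the usual axiomatic definition [12].

## 3. Graphoid properties and cycle properties

A *statement* is a triple $(A\text{ IR }B\mid C)$ of pairwise disjoint subsets of $N$. We call $B$ its *target*. We omit $C$ when it is empty, and we omit the braces of singletons. A model *satisfies* the statement when

$$\mathcal M(B|a,c)=\mathcal M(B|c)\quad\text{for all }a\in\Omega_A,\ c\in\Omega_C.$$

Equivalently, the two contexts give the same lower, or upper, previsions to all functions of $X_B$. This is the definition of epistemic irrelevance in [4].[^2]

A statement is *trivial* if $A$ or $B$ is empty. The *irrelevance relation* of a model is the set of statements that it satisfies. A set $\Sigma$ *implies* a statement $\tau$ in a class if every model of the class that satisfies $\Sigma$ also satisfies $\tau$. The sets $\Omega_i$ are not fixed in advance.

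Two of our properties of a set $\Sigma$ are taken from [4]. In both, $A,B,C,D$ are pairwise disjoint.

**Direct decomposition (DD):** $(A\text{ IR }B\cup D\mid C)\Rightarrow(A\text{ IR }B\mid C)$.

**Direct weak union (DWU):** $(A\text{ IR }B\cup D\mid C)\Rightarrow(A\text{ IR }B\mid C\cup D)$.

The other two involve sequences of conditioning sets. A *$B$-walk in* $\Sigma$ is a sequence $D_0,\dots,D_m$ of subsets of $N\setminus B$, with $m\ge0$, in which each step from $D_i$ to $D_{i+1}$ is of one of two kinds:

- a *link*: $D_i$ and $D_{i+1}$ are $C$ and $A\cup C$, in either order, for some $(A\text{ IR }B\mid C)$ in $\Sigma$;
- a *drop*: $D_{i+1}\subseteq D_i$.

Put $S_i=D_0\cap\dots\cap D_i$. The walk is *guarded* if $S_i\subseteq D_{i+1}$ at each drop. That is, no drop discards an index that has been present from the start. Links are not restricted.

**Cycle (CY):** If there is a $B$-walk in $\Sigma$ from $C$ to $A\cup C$, then $(A\text{ IR }B\mid C)$ is in $\Sigma$.

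**Guarded cycle (GC):** If there are guarded $B$-walks in $\Sigma$ from $C$ to $A\cup C$ and from $A\cup C$ to $C$, then $(A\text{ IR }B\mid C)$ is in $\Sigma$.

In CY the walk is closed into a cycle by a drop back to $C$. Clearly CY implies GC.

The reverse properties of [4] correspond to walks of two steps. Reverse contraction uses two links, so it is a case of GC. Reverse decomposition uses a link followed by a drop, and reverse weak union uses a drop followed by a link. Both are cases of CY.

[^2]: Overlapping sets add nothing. The statement $(A\text{ IR }B\mid C)$ is equivalent to $(A\setminus C\text{ IR }B\setminus C\mid C)$, which covers the redundancy properties. It is false if $(A\cap B)\setminus C$ contains the index of a variable with two or more values.

## 4. Epistemic irrelevance

The next theorem is the main result.

**Theorem 1.** *Let $\Sigma$ be a set of statements over $N$ that contains the trivial statements. Then $\Sigma$ is the irrelevance relation, for some logically independent variables with finitely many values, of*

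*(a) a coherent model if and only if it satisfies DD and GC;*

*(b) a regular model if and only if it satisfies DD, DWU and GC;*

*(c) a positive model if and only if it satisfies DD, DWU and CY.*

We first show that the properties are valid. We then construct a counterexample to each statement outside $\Sigma$, and finally merge the counterexamples.

**Lemma 1.** *Every irrelevance relation satisfies DD and GC. It satisfies DWU if the model is regular, and CY if the model is positive.*

*Proof.* The arguments for DD and DWU are standard and are included for completeness.

**DD:** The set $\mathcal M(B|c)$ is obtained from $\mathcal M(B\cup D|c)$ by marginalization, and likewise given $(a,c)$.

**DWU:** Let $f$ be a function of $X_B$ and $d\in\Omega_D$. Since all members of $\mathcal P$ are strictly positive,

$$\overline E[f|c,d]\le t\iff\overline E[(f-t)I_d\,|\,c]\le0.$$

The same holds with $(a,c)$ in place of $c$. By hypothesis the two right-hand conditions are equivalent for every real $t$. Hence $\overline E[f|a,c,d]=\overline E[f|c,d]$.

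For the remaining properties, fix a function $f$ of $X_B$. For $D\subseteq N\setminus B$, define a function on $\Omega$ by $h_D(\omega)=\overline E[f|\omega_D]$. It depends only on the coordinates in $D$. At a link, $h_{D_{i+1}}=h_{D_i}$. At a drop, (1) gives

$$h_{D_{i+1}}(\omega)\le\max\{h_{D_i}(\omega'):\omega'\text{ agrees with }\omega\text{ on }D_{i+1}\}.\tag{2}$$

In each case we must show that $h_C=h_{A\cup C}$.

**GC:** Fix a guarded walk and a point $\omega^0$. We show by induction on $i$ that

$$h_{D_i}(\omega)\le h_{D_0}(\omega^0)\quad\text{whenever }\omega\text{ agrees with }\omega^0\text{ on }S_i.$$

This is clear for $i=0$. Let $\omega$ agree with $\omega^0$ on $S_{i+1}$.

If the step is a drop, then $S_{i+1}=S_i\subseteq D_{i+1}$. So every $\omega'$ in (2) agrees with $\omega^0$ on $S_i$, and the induction hypothesis applies to it.

If the step is a link, let $\omega'$ equal $\omega$ on $D_{i+1}$ and $\omega^0$ elsewhere. This point is possible by logical independence, and it agrees with $\omega^0$ on $S_i$. Therefore $h_{D_{i+1}}(\omega)=h_{D_{i+1}}(\omega')=h_{D_i}(\omega')\le h_{D_0}(\omega^0)$.

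Taking $\omega=\omega^0$ gives $h_{D_m}\le h_{D_0}$. The two walks in GC thus give $h_C=h_{A\cup C}$.

**CY:** Append a drop to $C$, obtaining a closed walk. Let $S$ be the intersection of all its sets, and fix a context $s$ on $S$. By (2), the maximum of $h_{D_i}$ over $[s]$ never increases along the walk. As the walk is closed, all these maxima have the same value $\mu$. Let

$$U_i=\{\omega\in[s]:h_{D_i}(\omega)=\mu\}.$$

At a link, $U_{i+1}=U_i$. At a drop, take $\omega\in[s]$ and apply (1) with $d'=\omega_{D_{i+1}}$. Every $P(f|d)$ in the sum is at most $\mu$, and the term $d=\omega_{D_i}$ has weight at least $\delta$. Hence

$$h_{D_{i+1}}(\omega)\le\mu-\delta\,(\mu-h_{D_i}(\omega)),$$

so $U_{i+1}\subseteq U_i$. It follows that all the $U_i$ equal one non-empty set $U$.

Each index $j\notin S$ is missing from some $D_i$, so changing coordinate $j$ preserves membership in $U$. Thus $U=[s]$, and $h_C=h_{A\cup C}$ on $[s]$. Since $s$ was arbitrary, the proof is complete. □

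**Lemma 2.** *Let $\Sigma$ satisfy DD, and let $\tau=(A\text{ IR }B\mid C)$ be non-trivial.*

*(a) If one of the two guarded walks required by GC for $\tau$ does not exist in $\Sigma$, then some coherent model satisfies $\Sigma$ and violates $\tau$.*

*(b) If, in addition, $\Sigma$ satisfies DWU, then this model can be taken to be regular.*

*(c) If $\Sigma$ satisfies DWU and has no $B$-walk from $C$ to $A\cup C$, then some positive model satisfies $\Sigma$ and violates $\tau$.*

*In each case all variables can be taken to be binary.*

*Proof.* Let $\Omega_i=\{0,1\}$ for all $i$, and put

$$R=N\setminus B,\qquad\chi(\omega)=(-1)^{\sum_{i\in B}\omega_i}.$$

The models will constrain the expectation of the parity $\chi$ in certain contexts. For each model we compute $\mathcal M(F|g)$, where $F$ and $G$ are arbitrary disjoint sets and $g$ is a context on $G$.

One observation serves in all three cases. Suppose that $B\not\subseteq F$. For a strictly positive $Q$ on $\Omega_F$, let $P_Q$ be the product of $Q$ and the uniform distribution on $\Omega_{N\setminus F}$. The distribution of $X_F$ under $P_Q(\cdot|g)$ is $Q$. Changing a coordinate in $B\setminus F$ preserves $P_Q$ and reverses the sign of $\chi$, so

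$$P_Q(\chi I_e)=0\quad\text{for every context }e\text{ on a subset of }R.\tag{3}$$

**Positive models.** Let $\mathcal D$ be the family of sets that can be reached from $C$ by a $B$-walk. It contains $C$ but not $A\cup C$, and it is closed under subsets and under links.

Let $K(F)$ be the set of distributions $Q$ on $\Omega_F$ with $Q(x)\le2Q(y)$ for all $x,y$. Define

$$\mathcal P=\{P\in K(N):P(\chi I_e)\le0\text{ for all contexts }e\text{ on sets in }\mathcal D\}.$$

This set contains the uniform distribution, and it is a positive model with $\delta=2^{-|N|-1}$.

Each $P(X_F=x,g)$ is a sum of the same number of values of $P$, so $\mathcal M(F|g)\subseteq K(F)$. If $B\not\subseteq F$, then (3) shows that $\mathcal M(F|g)=K(F)$. If $B\subseteq F$, we claim that

$$\mathcal M(F|g)=\{Q\in K(F):Q(\chi I_d)\le0\text{ whenever }D\subseteq F\setminus B,\ G\cup D\in\mathcal D,\ d\in\Omega_D\}.\tag{4}$$

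The inclusion $\subseteq$ is immediate. For the converse, take $Q$ in the right-hand side, with smallest value $l$ and largest value $u$. Define

$$w(\omega)=\begin{cases}Q(\omega_F)&\text{if }\omega\in[g],\\ l&\text{if }\omega\notin[g]\text{ and }\chi(\omega)=1,\\ u&\text{if }\omega\notin[g]\text{ and }\chi(\omega)=-1.\end{cases}$$

After normalization, $w$ belongs to $K(N)$ and gives $X_F$ the distribution $Q$ conditional on $g$.

Put $\gamma=2^{|B|-1}(u-l)$. For every $r\in\Omega_R$ we have $w(\chi I_r)\le\gamma$, and $w(\chi I_r)=-\gamma$ if $r$ does not extend $g$. Now let $e$ be a context on $E\in\mathcal D$.

- If $e$ does not extend $g$, then at most half of the extensions $r$ of $e$ extend $g$. Summing over $r$ gives $w(\chi I_e)\le0$.
- If $e$ extends $g$, then $w(\chi I_e)$ is a positive multiple of $Q(\chi I_d)$, where $d$ is the restriction of $e$ to $E\cap F$. The set $G\cup(E\cap F)$ is a subset of $E$, so it is in $\mathcal D$. Again $w(\chi I_e)\le0$.

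Thus the normalization of $w$ is in $\mathcal P$, which proves (4).

Consider a statement $(A'\text{ IR }F\mid C')$ in $\Sigma$. If $B\not\subseteq F$, it holds because all the credal sets involved equal $K(F)$. If $B\subseteq F$, then DD and DWU put $(A'\text{ IR }B\mid C'\cup D)$ in $\Sigma$ for every $D\subseteq F\setminus B$. Hence $C'\cup D\in\mathcal D$ if and only if $A'\cup C'\cup D\in\mathcal D$, and the statement holds by (4).

Finally, (4) gives $\mathcal M(B|a,c)=K(B)$ and $\mathcal M(B|c)=\{Q\in K(B):Q(\chi)\le0\}$. The distribution proportional to $3+\chi$ lies in the first set but not the second. So $\tau$ fails, and (c) is proved.

**Preparation for (a) and (b).** Name the sets $C$ and $A\cup C$ as $D_0$ and $D_*$ in such a way that no guarded $B$-walk leads from $D_0$ to $D_*$.

Define a set $L$ of contexts on subsets of $R$ as follows. A context $e$ on $E$ is in $L$ if there is a guarded $B$-walk $D_0,\dots,D_m=E$ such that $e$ equals $1$ throughout $S_m$. This set has three properties.

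1. *Deleting coordinates with value $0$ from a member of $L$ gives a member of $L$.* These coordinates lie outside $S_m$, so the walk can be continued by a guarded drop.
2. *If $(A'\text{ IR }B\mid C')$ is in $\Sigma$, then $(a',c')\in L$ if and only if $c'\in L$.* Continue the walk by the link, in either direction. The intersection of its sets can only shrink.
3. *The all-ones context on $D_0$ is in $L$, and no context on $D_*$ is in $L$.*

When $B\subseteq F$ and $Q$ is a distribution on $\Omega_F$, we use two weight functions:

- $w_0$ is the indicator of $\{\omega\notin[g]:\chi(\omega)=-1\}$;
- $w_1(\omega)=Q(\omega_F)$ if $\omega\in[g]$ and $\omega$ is zero outside $F\cup G$, and $w_1(\omega)=0$ otherwise.

The function $w_1$ has total mass one. If a context $e$ on a subset of $R$ does not extend $g$, then $w_0([e])\ge1$.

**Regular models.** Let $\mathcal P$ consist of the strictly positive $P$ with $P(\chi I_e)\le0$ for all $e\in L$. It contains the uniform distribution. If $B\not\subseteq F$, then (3) and closure show that $\mathcal M(F|g)$ contains all distributions. If $B\subseteq F$, we claim that

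$$\mathcal M(F|g)=\{Q:Q(\chi I_d)\le0\text{ for all contexts }d\text{ on subsets of }F\setminus B\text{ with }(g,d)\in L\}.\tag{5}$$

Only $\supseteq$ needs proof. Take $Q$ in the right-hand side, put $w=w_0+w_1$, and let $e\in L$.

- If $e$ does not extend $g$, then $w(\chi I_e)\le-1+1=0$.
- If $e$ extends $g$ and has a $1$ outside $F\cup G$, then $w(\chi I_e)=0$.
- Otherwise, deleting the coordinates of $e$ outside $F\cup G$ leaves a context $(g,d)$. It is in $L$ by property 1, so $w(\chi I_e)=Q(\chi I_d)\le0$.

For $\varepsilon>0$, the normalization of $w+\varepsilon$ is therefore in $\mathcal P$. Its distribution of $X_F$ given $g$ tends to $Q$ as $\varepsilon\to0$. This proves (5).

Let $(A'\text{ IR }F\mid C')$ be in $\Sigma$. It clearly holds if $B\not\subseteq F$. If $B\subseteq F$, then DD, DWU and property 2 show that $(c',d)\in L$ if and only if $(a',c',d)\in L$, so it holds by (5).

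Taking $F=B$ in (5), the set $\mathcal M(B|g)$ equals $\{Q:Q(\chi)\le0\}$ when $g\in L$, and contains all distributions otherwise. By property 3, $\tau$ fails at the all-ones contexts. This proves (b).

**Coherent models.** Let $\mathcal P$ consist of the full conditional probabilities that satisfy the following condition, for every context $e$ on a subset of $R$ and every $r\in\Omega_R$ that extends $e$:

$$P(\chi I_r|e)\le0,\quad\text{unless }e\notin L\text{ and }r\text{ extends }e\text{ by zeros only}.\tag{6}$$

Again $\mathcal P$ contains the uniform distribution, and $\mathcal M(F|g)$ contains all distributions when $B\not\subseteq F$. If $B\subseteq F$, we claim that

$$\mathcal M(F|g)=\{Q:Q(\chi I_d)\le0\text{ for all }d\in\Omega_{F\setminus B},\text{ except for }d=0\text{ when }g\notin L\}.\tag{7}$$

Here the empty context counts as $0$. The inclusion $\subseteq$ follows by summing (6), with $e=g$, over the extensions $r$ of $(g,d)$.

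Conversely, take $Q$ in the right-hand side. Let $P$ be the full conditional probability obtained from the normalizations of $w_0+\varepsilon w_1+\varepsilon^2$ as $\varepsilon\to0$. Then $P(\cdot|g)=w_1$, which gives $X_F$ the distribution $Q$. We check (6).

- If $e$ does not extend $g$, then $P(\cdot|e)$ is concentrated on $\{\chi=-1\}$.
- If $e$ extends $g$ and $w_1([e])=0$, then $P(\cdot|e)$ is uniform on $[e]$, so $P(\chi I_r|e)=0$.
- If $e$ extends $g$ and $w_1([e])>0$, suppose that $P(\chi I_r|e)>0$. Then $r$ is zero outside $F\cup G$, and $Q(\chi I_d)>0$ for $d=r_{F\setminus B}$. Hence $d=0$ and $g\notin L$. So both $e$ and $r$ extend $g$ by zeros only, and $e\notin L$ by property 1. This is the exception allowed in (6).

Thus $P\in\mathcal P$, which proves (7).

The set in (7) depends on $g$ only through whether $g\in L$. So DD and property 2 show that the model satisfies $\Sigma$. Taking $F=B$ shows, as in the regular case, that $\tau$ fails. This proves (a). □

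*Proof of Theorem 1.* Necessity is Lemma 1.

For sufficiency, suppose that $\Sigma$ has the stated properties. If it contains every statement, take the uniform distribution. Otherwise list the missing statements as $\tau_1,\dots,\tau_n$. By Lemma 2, for each $k$ there is a model $\mathcal P_k$ of the required class, on variables $X_i^k$, that satisfies $\Sigma$ and violates $\tau_k$. Put $X_i=(X_i^1,\dots,X_i^n)$.

For each choice of $P^k\in\mathcal P_k$, $k=1,\dots,n$, take approximating sequences of strictly positive measures, constant if $P^k$ is itself strictly positive. Form their product, and pass to a subsequence along which all conditional probabilities converge. Under the resulting full conditional probability, the distribution of $X_F$ given $g=(g^1,\dots,g^n)$ is the product of the distributions of $X_F^k$ under $P^k(\cdot|g^k)$.

Let $\mathcal P$ collect these limits. It is regular if every $\mathcal P_k$ is regular, and positive if every $\mathcal P_k$ is positive. Its set $\mathcal M(F|g)$ is the closed convex hull of

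$$\{Q_1\times\dots\times Q_n:Q_k\in\mathcal M_k(F|g^k)\}.$$

So $\mathcal M(F|g)$ is determined by the sets $\mathcal M_k(F|g^k)$, and it has these sets as its marginals. Consequently $\mathcal P$ satisfies a statement if and only if every $\mathcal P_k$ does. Its irrelevance relation is $\Sigma$. □

The lemmas also give a test for implication. For any set $\Sigma$, define

$$\Sigma'=\{(A\text{ IR }B\mid C):(A\text{ IR }F\mid C)\in\Sigma,\ B\subseteq F\},$$

$$\Sigma''=\{(A\text{ IR }B\mid C\cup D):(A\text{ IR }F\mid C)\in\Sigma,\ B\text{ and }D\text{ disjoint subsets of }F\}.$$

These are the closures of $\Sigma$ under DD, and under DD and DWU.

**Corollary 1.** *A set $\Sigma$ implies a non-trivial statement $(A\text{ IR }B\mid C)$*

*(a) for coherent models if and only if $\Sigma'$ has guarded $B$-walks in both directions between $C$ and $A\cup C$;*

*(b) for regular models if and only if $\Sigma''$ has guarded $B$-walks in both directions between $C$ and $A\cup C$;*

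*(c) for positive models if and only if $\Sigma''$ has a $B$-walk from $C$ to $A\cup C$.*

*Every invalid implication has a counterexample with binary variables.*

*Proof.* Apply Lemma 1 for one direction, and Lemma 2 to $\Sigma'$ or $\Sigma''$ for the other. □

## 5. Epistemic independence

We write $(A\text{ IN }B\mid C)$ for the conjunction of $(A\text{ IR }B\mid C)$ and its *converse* $(B\text{ IR }A\mid C)$. The *independence relation* of a model is the set of statements that it satisfies together with their converses. Corollary 1 decides implication between independence judgements: enter both directions of each premise, and test both directions of the conclusion.

**Theorem 2.** *Fix one of the three classes. Let $\Delta$ contain the trivial statements and be closed under converses. Then $\Delta$ is the independence relation of a model of the class if and only if it contains every non-trivial statement which, together with its converse, passes the test of Corollary 1 for that class with $\Sigma=\Delta$.*

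*Proof.* Necessity follows from Corollary 1. For sufficiency, let $\Sigma$ be the set of statements implied by $\Delta$ in the class. It is an intersection of irrelevance relations, and the properties in Theorem 1 are preserved by intersections. So $\Sigma$ is the irrelevance relation of a model of the class. By the hypothesis and Corollary 1, a statement and its converse are both in $\Sigma$ exactly when they are in $\Delta$. □

## 6. Examples of valid and invalid properties

The examples in this section establish the following points.

- One simple instance of Lemma 2 violates symmetry, direct contraction and direct intersection (Example 1).
- The properties listed in [4] are incomplete, and the three classes have different valid implications (Example 2).
- Some valid implications need arbitrarily many premises (Examples 3 and 4).

**Example 1.** Let $W,X,Y$ be binary. Take all distributions under which no outcome is more than twice as probable as another and $P(W=Y)\le1/2$. This is the positive model of Lemma 2 with target $(W,Y)$ and $\mathcal D=\{\emptyset\}$.

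Every statement whose target omits $W$ or $Y$ holds. In particular $(X\text{ IN }Y)$, $(X\text{ IN }W\mid Y)$, $(X\text{ IN }Y\mid W)$ and $((W,Y)\text{ IR }X)$ hold. But observing $X$ raises the upper probability of $\{W=Y\}$ from $1/2$ to $2/3$, so $X$ is relevant to $(W,Y)$. Thus irrelevance violates symmetry, direct contraction and direct intersection, and independence violates contraction and intersection.

**Example 2.** Consider

$$(2\text{ IR }b\mid1),\qquad(3\text{ IR }b\mid2),\qquad(1\text{ IR }b\mid3).$$

Together with the trivial statements, this set is closed under both forms of decomposition, both forms of weak union and reverse contraction. For positive models it nevertheless implies $(1\text{ IR }b\mid2)$, by the walk

$$\{2\},\ \{2,3\},\ \{3\},\ \{3,1\},\ \{1\},\ \{1,2\}.$$

The implication fails for regular models, since a guarded walk from $\{2\}$ can visit only $\{2\}$ and $\{2,3\}$.

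Similarly, $(a\text{ IR }\{b,d\})$ implies $(a\text{ IR }b\mid d)$ for regular models but not for coherent ones. In $\Sigma'$, a guarded $b$-walk cannot leave $\{d\}$.

The next two examples use the following observation, in which links from a set to itself are ignored. A walk from $C$ to $A\cup C$, with $A\ne\emptyset$, contains a link. The set $C$ contains the smaller set of the first link, and $A\cup C$ is contained in the larger set of the last link. Moreover, each index in $A$ is introduced by some link.

**Example 3.** Let $k\ge2$ and $n=2k$, and read the indices $1,\dots,n$ cyclically. Let $\Sigma_k$ consist of

$$(j+1\text{ IR }b\mid j)\ \text{ for all }j,\qquad(j\text{ IR }b\mid j+1)\ \text{ for odd }j.$$

Call the $k$ statements $(j+1\text{ IR }b\mid j)$ with $j$ even *critical*.

The set $\Sigma_k$ implies $(n\text{ IR }b\mid1)$, which it does not contain, in all three classes. The required guarded walks are

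$$\{1\},\{1,2\},\{2\},\{2,3\},\{3\},\dots,\{n\},\{n,1\}$$

and

$$\{n,1\},\{n\},\{n-1,n\},\{n-1\},\{n-1,n\},\{n\},\{n,1\},\{1\}.$$

In both, links make the running intersection empty before the first drop.

Now omit one critical statement. We claim that every non-trivial statement implied by the rest, even for positive models, belongs to $\Sigma_k$. After an even rotation of the indices, the omitted statement is $(1\text{ IR }b\mid n)$.

By Corollary 1 and the observation above, an implied statement has target $b$, the set $C$ is a singleton, and $A\cup C=\{j,j+1\}$ with $1\le j<n$. It belongs to $\Sigma_k$ unless $j$ is even and $C=\{j+1\}$. In that case every set on a walk from $C$ is contained in $\{j+1,\dots,n\}$, so the walk cannot reach $j$. This proves the claim.

**Example 4.** Let $\Delta_k$ be obtained from $\Sigma_k$ by replacing IR with IN and adding, for a new index $z$,

$$(z\text{ IN }n\mid1),\qquad(b\text{ IN }n\mid\{1,z\}),\qquad(z\text{ IN }n\mid\{1,b\}).$$

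The $n$-walk $\{1\},\{1,z\},\{1,z,b\},\{1,b\}$ consists of links, so $(b\text{ IR }n\mid1)$ follows. With Example 3, this shows that $\Delta_k$ implies $(n\text{ IN }b\mid1)$ in all three classes.

Omit one critical judgement, and suppose that the rest imply a non-trivial $(A\text{ IN }B\mid C)$ for positive models. Both $A$ and $B$ must be targets of links, so both are singletons. Links whose target is among $1,\dots,n$ introduce only $b$ or $z$. By symmetry we may therefore assume that $B$ is $b$ or $z$.

- If $B=z$, the links join $\{1\}$ to $\{1,n\}$ and $\{1,b\}$ to $\{1,b,n\}$. Hence $A=n$, and $C$ is $\{1\}$ or $\{1,b\}$.
- If $B=b$, the only new link joins $\{1,z\}$ to $\{1,z,n\}$, and no link introduces $z$. If $z\notin C$, the new link is never used and Example 3 applies. If $z\in C$, the walk must keep $z$, so it uses only the new link. Then $A=n$ and $C=\{1,z\}$.

In every case the implied judgement is already in $\Delta_k$.

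Call a rule *valid* for a class if, in each of its instances, the premises imply the conclusion in that class.

**Theorem 3.** *In each of the three classes, no system of valid rules with a bounded number of premises derives all implications between irrelevance statements for all $N$. The same holds for independence judgements.*

*Proof.* Suppose that all rules have fewer than $k$ premises, where $k\ge2$. They are valid for positive models, which form the smallest class. Any collection of fewer than $k$ members of $\Sigma_k$ omits a critical statement. By Example 3, the rules derive from $\Sigma_k$ only its own members and trivial statements, so they miss $(n\text{ IR }b\mid1)$. For independence, use Example 4. □

## 7. The implication problem

The *implication problem* asks, given $N$, $\Sigma$ and $\tau$, whether $\Sigma$ implies $\tau$.

**Theorem 4.** *For logically independent variables, the implication problems for irrelevance and for independence are in PSPACE in all three classes. Both are PSPACE-complete for regular models and for positive models.*

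*Proof.* A walk can be guessed one step at a time, storing only $D_i$ and $S_i$. Links in $\Sigma'$ and $\Sigma''$ can be recognized from $\Sigma$ in polynomial time. Corollary 1 and Savitch's theorem give the upper bound.

For hardness we use propositional planning with one postcondition per operator, which is PSPACE-complete [1]. Let $\Lambda$ be the set of literals of some Boolean variables. A *state* contains exactly one literal of each variable. An operator $(H,\ell)$ applies to a state that contains $H\subseteq\Lambda$, and sets the literal $\ell$ to true. The question is whether a state containing a goal $G\subseteq\Lambda$ can be reached from an initial state $T$.

We may assume that $H$ contains neither $\ell$ nor its negation $\bar\ell$. An operator with $\ell\in H$ does nothing, and deleting $\bar\ell$ from $H$ adds only applications that do nothing.

Let $N=\Lambda\cup\{b,g,y\}$. Let $\Sigma$ contain

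$$(T\text{ IR }b),\qquad(g\text{ IR }b\mid G),\qquad(y\text{ IR }b\mid g),\qquad(g\text{ IR }b\mid y),$$

and, for each operator $(H,\ell)$,

$$\big(\ell\text{ IR }\{b\}\cup(\Lambda\setminus(H\cup\{\ell,\bar\ell\}))\mid H\big).$$

In $\Sigma''$, this last statement gives a $b$-link between $D$ and $D\cup\{\ell\}$ exactly when $H\subseteq D\subseteq\Lambda\setminus\{\ell,\bar\ell\}$. Let $\tau=(g\text{ IR }b)$.

Suppose that a plan exists. Start at $\emptyset$ and link to $T$. Simulate each operator by dropping $\ell$ and $\bar\ell$ and then linking to add $\ell$. Finish with $G$, $G\cup\{g\}$, $\{g\}$. This walk is guarded because it starts at $\emptyset$. The walk $\{g\},\{g,y\},\{y\},\emptyset$ is also guarded. So $\Sigma$ implies $\tau$ for regular models, and hence for positive models.

Conversely, if $\Sigma$ implies $\tau$ in either class, there is a $b$-walk from $\emptyset$ to $\{g\}$. By induction, every set before the first occurrence of $g$ is contained in a reachable state. The only link that introduces $g$ from such a set starts at $G$. So a plan exists.

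For independence, replace IR by IN throughout, and add $(z\text{ IN }g)$, $(b\text{ IN }g\mid z)$ and $(z\text{ IN }g\mid b)$ for a new index $z$. The $g$-links through $\emptyset,\{z\},\{z,b\},\{b\}$ give $(b\text{ IR }g)$. The only new $b$-link joins $\{z\}$ to $\{z,g\}$, and no $b$-walk from $\emptyset$ can introduce $z$. Hence $(g\text{ IN }b)$ is implied exactly when a plan exists. □

Implication for stochastic independence of arbitrary discrete variables is undecidable [8, 9]. The same is true of epistemic irrelevance when logical dependence is allowed. In the next theorem, as in [4], the possible outcomes may form any non-empty subset of a finite product space, the sets in a statement may overlap, and irrelevance is required only at possible values.

**Theorem 5.** *Allow logical dependence, and consider credal sets that give every possible outcome positive lower probability. The valid implications between irrelevance statements are not recursively enumerable.*

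*Proof.* Call a matroid on $E$, with rank function $\rho$, *representable* if for some $d\ge2$ there is a set $V\subseteq\mathbb Z_d^E$ whose projection on each $S\subseteq E$ has exactly $d^{\rho(S)}$ points. This is equivalent to being entropic [10; 8, Section 1.1], and it is undecidable by a theorem of Kühne and Yashfe [8, Theorem 1.2]. The representable matroids are recursively enumerable, so the others are not.

We use two facts. First, $(X\text{ IR }X\mid Z)$ holds exactly when $X$ is a function of $Z$. Second, under positivity, $(Y\text{ IR }X)$ implies that every possible value of $X$ can occur with every possible value of $Y$.

Given a matroid with a non-loop element $1$, let $\Sigma$ contain:

- $(X_{J\setminus\{i\}}\text{ IR }X_i)$ for each independent set $J$ and each $i\in J$;
- $(X_i\text{ IR }X_i\mid X_{K\setminus\{i\}})$ for each circuit $K$ and each $i\in K$;
- $(Y_{ij}\text{ IR }X_i)$ and $(X_i\text{ IR }X_i\mid(X_j,Y_{ij}))$ for each ordered pair $i\ne j$ with $\{i,j\}$ independent, where $Y_{ij}$ is a new variable.

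If the matroid is represented by $V$, take the uniform distribution on $V$ and put $Y_{ij}=X_i+X_j \bmod d$. The variables of any basis are stochastically independent and uniform. Each variable of a circuit is a function of the others. So $\Sigma$ holds and $X_1$ is not constant.

Conversely, suppose that $\Sigma$ holds and $X_1$ has $d\ge2$ possible values. If $\{i,j\}$ is independent, fixing a value of $Y_{ij}$ shows that $X_i$ has no more values than $X_j$. If $\{i,j\}$ is a circuit, each of the two variables determines the other. So every non-loop variable has $d$ values, and the loop variables are constant.

For an independent set $J$, induction shows that $X_J$ has $d^{|J|}$ possible values. For any $S$, the circuits show that $X_S$ is a function of $X_J$, where $J$ is a maximal independent subset of $S$. Thus the possible values of $X_E$ represent the matroid.

It follows that $\Sigma$ implies $(X_1\text{ IR }X_1)$ exactly when the matroid is not representable. □

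## 8. Conclusion

For logically independent variables with finitely many values, the properties of epistemic irrelevance fall into two groups. Direct decomposition and direct weak union pass from a target to its subsets, and the cycle properties govern a fixed target. Theorem 1 shows that there is no further interaction between the groups.

The theorem also identifies what each positivity assumption contributes. Passing from coherent to regular models adds exactly direct weak union. Passing from regular to positive models adds exactly the freedom to drop the guard.

Two questions remain. Binary variables suffice for each counterexample, but the model that realizes a whole relation in Theorem 1 uses larger sets of values, and we have not determined how large they must be. Theorem 4 also leaves open the exact complexity of implication for arbitrary coherent models.
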